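# Sharp Dimension Dependence of Exact Permutation Weights in Online Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact permutation weights that underlie risk control under feedback covariate shift. Suppose that contexts are i.i.d., that every logged action probability is at least a fixed $\varepsilon\in(0,1/2)$, and that the logging policies lie in an affine class of dimension $r$. We determine the worst-case expected largest weight among $n$ observations, up to constants depending only on $\varepsilon$. Its order is $1/(r\,n^{1/(r+1)})$ for $1\le r\le\log n$ and $\log(er/\log n)/\log n$ for $\log n<r\le n$. The expected test-point weight and the expected inverse effective sample size have the same worst-case order. Exact weights therefore vanish uniformly over learners if and only if $r=n^{o(1)}$. For fixed $r$, the rate is attained along $n=2^j$ by one learner that satisfies the assumptions of the bootstrap theorem of Guo, Prinster, Saria and Liu. For that learner, the exact permutation estimator has variance of order $n^{-1/(r+1)}$, while importance weighting and the Sinkhorn approximation have variance $O(1/n)$.

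## 1 Introduction

An agent that collects its own data must reweight those data to assess its next policy. Conformal theory prescribes the weights: each observation receives the probability that it is the test point, given the unordered data [2, 4]. These exact permutation weights support the guarantee of conformal policy control [5]. They are expensive to compute, so practical methods approximate them.

Guo, Prinster, Saria and Liu [1] freeze the learned policies and apply Sinkhorn scaling. They prove that a bootstrap for the resulting estimator is valid for stabilizing, uniformly positive policies from a finite-dimensional affine class. They also bound permutation weights by $O(1/n)$, and deduce a variance bound no larger than the one for importance weighting. That argument assumes that the log range of the weights is at most that of the policy matrix, a hypothesis they check empirically.

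We ask what bound holds for the exact weights when this hypothesis is replaced by positivity and the affine structure. We answer the question in every dimension. For fixed $\varepsilon$, the answer includes the following cases.

| Logging policies | Worst-case order of the expected largest weight |
|---|---|
| No feedback (elementary) | $1/n$ |
| Fixed dimension $r\ge1$ | $n^{-1/(r+1)}$ |
| $r\asymp\log n$ | $1/\log n$ |
| $r\asymp(\log n)^a$, fixed $a>1$ | $\log\log n/\log n$ |
| $r\asymp n^a$, fixed $0<a\le1$ | $1$ |

The lower bound must make the last observation recognizable after all timestamps are erased, although the learner cannot predict that observation. We do this by storing a checksum of earlier contexts in the action counts.

The upper bound must hold at one prescribed round, for which the learner may have been preparing throughout. We couple order $n$ runs of the learner, each ending in a different observation. Identifying the last observation too often would then compress a uniformly random permutation.

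## 2 Preliminaries and Related Work

### 2.1 Online Policy Learning and Permutation Weights

At round $t$, a context $X_t$ is drawn independently from a fixed law. An action $A_t\sim\pi_t(\cdot\mid X_t;Z_{1:t-1})$ is drawn from a finite set. A reward $R_t$ and a loss $L_t\in[0,B]$ then follow a fixed conditional law given $(X_t,A_t)$. Write $Z_t=(X_t,A_t,R_t,L_t)$. All spaces are standard Borel. Rounds $1,\dots,n-1$ are logged, and $Z_n$ is the test point, drawn under a candidate policy $\pi_n$.

Fix $\varepsilon\in(0,1/2)$. An **$(\varepsilon,r)$-process** is a process of this form whose logging policies, for all histories, belong to one class $\mathcal P$ such that:

1. $\pi(a\mid x)\ge\varepsilon$ for all $\pi\in\mathcal P$ and all $(x,a)$;
2. $\mathcal P$ lies in an affine space of functions of dimension at most $r$.

The learner's measurable update rule and the candidate policy are arbitrary. The **exact weights** and the associated risk estimator are

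$$
p_i=\frac{\sum_{\sigma:\sigma(n)=i}\prod_{t=1}^n\pi_t(A_{\sigma(t)}\mid X_{\sigma(t)};Z_{\sigma(1)},\dots,Z_{\sigma(t-1)})}{\sum_{\sigma}\prod_{t=1}^n\pi_t(A_{\sigma(t)}\mid X_{\sigma(t)};Z_{\sigma(1)},\dots,Z_{\sigma(t-1)})},
\qquad
\widehat\ell=\sum_{i<n}p_iL_i+Bp_n, \tag{1}
$$

where $\sigma$ ranges over permutations. These are the weights of [1, Appendix C.1] before the policies are frozen.

Throughout, logarithms are natural, and $c,C$ denote positive constants depending only on $\varepsilon$. Unnumbered constants may change from line to line.

### 2.2 Related Work

**Weighted conformal methods.** Permutation weights originate in [2]. They were extended to one round of feedback in [3] and to general joint laws in [4]. Nair and Janson [6] develop weighted randomization tests for adaptive data and note that power calls for nearly equal weights. Sharp calibration rates are known for fixed covariate shifts [7]. Zhou, Rong and Lin [8] study the cost of forgetting the order of an adaptive log, with the different goal of estimating average sampling probabilities. We know of no published bound, in either direction, on the exact weights in terms of the policy dimension.

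**Frozen weights.** If the policies in (1) are held fixed, swapping two observations changes only two factors. When all policies, including the candidate, are at least $\varepsilon$, this gives $\max_ip_i\le\varepsilon^{-2}/n$. Sinkhorn weights are also $O(1/n)$ in this case [1, Appendix F]. The larger weights found here come entirely from retraining under permutation.

**Tools from elsewhere.** Our learner uses Efron's biased coin [9]. Writing a message over a known random state follows dirty-paper coding [10], and recovering missing elements from a checksum is the idea of set reconciliation [11]. The upper bound uses the soft local times of Popov and Teixeira [12], a regeneration split as in [13], and chaining [14].

## 3 Method

### 3.1 Weights as an Identification Problem

Attach independent uniform tags to the contexts, ignored by the learner. This leaves (1) unchanged and makes the observations distinct. Let $S=\{Z_1,\dots,Z_n\}$ be the unordered *bag*. A *rule* $T$ maps a bag to one of its elements or to $\bot$, meaning abstention.

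**Lemma 1 (Identification).** *We have*
$$
\mathbb Ep_n=\mathbb E\sum_ip_i^2\le\mathbb E\max_ip_i=\max_T\mathbb P(T(S)=Z_n).
$$
*For every rule $T$ and every $x>0$,*
$$
\mathbb P(p_n\ge x)\ge\mathbb P(T(S)=Z_n)-x\,\mathbb P(T(S)\ne\bot). \tag{2}
$$

### 3.2 Writing into the Bag

Our constructions use actions $\pm1$ and uniform contexts on $[0,1]$. Such a context supplies any countable family of independent, finite-valued features. Put $\eta=1-2\varepsilon$.

Given an index feature $I(x)\in\{1,2,\dots\}$ and a sign feature $s(x)\in\{\pm1\}$, define the *register* of size $d$ by
$$
Y_j=\sum_t s(X_t)A_t\,\mathbf 1\{I(X_t)=j\},\qquad j=1,\dots,d.
$$
The sum runs over the rounds so far, so the final value of $Y$ is a function of the bag.

To *steer* $Y$ to a target $y^*\in\mathbb Z_Q^d$, the learner plays
$$
\pi(a\mid x)=\tfrac12\bigl(1+a\,s(x)\,\theta_{I(x)}\bigr). \tag{3}
$$
Here $\theta_j\in\{\pm\eta\}$ points along a shortest path from $Y_j$ to $y_j^*$ in the cycle $\mathbb Z_Q$, with ties broken by a fixed convention, and $\theta_j=0$ for $j>d$. These policies are at least $\varepsilon$. Together with the uniform policy, they lie in an affine space of dimension $d$.

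For $y\in\mathbb Z_Q^d$, let $\|y\|$ be the sum of the cyclic distances of its coordinates from zero.

**Lemma 2 (Steering).** *There are $\beta>0$ and $C_0\ge1$, depending only on $\varepsilon$, with the following property. Suppose that $\mathbb P(I(X)=j)\ge1/(2d)$ for each $j\le d$. After at least $C_0dQ$ consecutive rounds of steering, from any initial state,*
$$
\mathbb E\exp(\beta\|Y-y^*\|)\le C_0^d. \tag{4}
$$
*Also, if $H$ is uniform on $\mathbb Z_Q^d$ and $\rho\ge1$, then*
$$
\mathbb P(\|H\|\le\rho d)\le(9\rho/Q)^d. \tag{5}
$$

**Remark.** Informally, the case $r=1$ works as follows. Mark about one context in $\sqrt n$, and give each marked context a random label modulo $Q\asymp\sqrt n$. During the last order $\sqrt n$ rounds, steer $\sum_tA_t$ to the sum of the earlier labels. If the test point is the only new marked point, the discrepancy reveals its label up to a small error.

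### 3.3 Compressing a Random Permutation

**Lemma 3 (Compression).** *Let $y_0,\dots,y_{N-1}$ be a uniformly random ordering of an $N$-element set. Let $\mathcal F$ be a finite family of sequences $(D_0,\dots,D_{N-1})$ of subsets of that set. If $D\in\mathcal F$ is chosen with arbitrary dependence on the ordering, then for every $\lambda>0$,*
$$
\lambda\,\mathbb E\,\#\{i:y_i\in D_i\}\le\log|\mathcal F|+\frac{e^{\lambda+1}}N\,\mathbb E\sum_i|D_i|.
$$

The three lemmas are proved in Appendix A.

## 4 Theoretical Analysis

For integers $n\ge3$ and $1\le r\le n$, define
$$
\varphi(n,r)=
\begin{cases}
\dfrac1{r\,n^{1/(r+1)}},& r\le\log n,\\[2ex]
\dfrac{\log(er/\log n)}{\log n},& r>\log n.
\end{cases}
$$

**Theorem 4 (Weight upper bound).** *Every $(\varepsilon,r)$-process satisfies $\mathbb E\max_ip_i\le C\varphi(n,r)$.*

**Proof Sketch:** Positivity lets us treat $N\asymp n$ observations as i.i.d. exploration draws. We rerun the learner $N$ times, putting a different draw last each time. The runs branch along a binary tree, and the affine structure makes each branch cheap to describe approximately. Near the leaves, we list all remaining possibilities. Lemma 3 then limits how many runs can reveal their last draw. Appendix B gives the proof.

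**Theorem 5 (Matching lower bound).** *For every $n\ge3$ and $1\le r\le n$, there is an $(\varepsilon,r)$-process with*
$$
\mathbb P(p_n\ge c)\ge c\,\varphi(n,r).
$$
*It has two actions, uniform contexts on $[0,1]$ and the uniform candidate policy. Its learner depends on $n$ and ignores rewards and losses, whose conditional law may be arbitrary.*

**Proof Sketch:** For $r\le\log n$, one register holds a checksum. The learner invalidates the register if a marked context arrives too early, so that a valid discrepancy points to round $n$. For larger $r$, a sequence of shrinking registers tracks a growing set of marked contexts. Appendix C gives the proof.

**Corollary 6 (Sharp rate).** *The suprema over $(\varepsilon,r)$-processes of*
$$
\mathbb E\max_ip_i,\qquad \mathbb Ep_n,\qquad \mathbb E\sum_ip_i^2
$$
*all lie between $c\varphi(n,r)$ and $C\varphi(n,r)$. For fixed $\varepsilon$ and $1\le r_n\le n$, they tend to zero if and only if $\log r_n/\log n\to0$.*

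**Remark.** The estimator (1) is at least $Bp_n$. For a risk tolerance below $cB$, it can therefore reject a zero-risk candidate with probability at least $c\varphi(n,r)$. Similarly, the conformal set of [4] places mass $p_n$ at infinity. At any miscoverage level below $c$, it can be the whole outcome space with probability at least $c\varphi(n,r)$.

The bootstrap theorem of [1] makes further assumptions [1, Appendix F]. The logging policies have the form $b(a\mid x)\{1+\theta_t^{\mathsf T}f(x,a)\}$, with $f$ bounded and centered under $b$. They stabilize, in the sense that $\|\theta_t\|_2\le a_t$ for a bounded deterministic sequence with $t^{-1}\sum_{i\le t}a_i^2\to0$. The candidates form a fixed finite family with nondegenerate scores, and all policies are uniformly positive. These assumptions do not restore the rate $1/n$.

**Corollary 7 (Variance under stabilization).** *Fix $r\ge1$ and $\varepsilon\in(0,1/2)$. There is a single infinite-horizon learner satisfying these assumptions in dimension $r$, with independent Bernoulli$(1/2)$ losses, $B=1$ and the uniform candidate, such that along $n=2^j$,*
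$$
\operatorname{Var}(\widehat\ell\,)\asymp n^{-1/(r+1)},\qquad
\operatorname{Var}(\widehat\ell_{\rm IPS})=O(1/n),\qquad
\operatorname{Var}(\widehat\ell_{\rm Sinkhorn})=O(1/n).
$$
*Here $\widehat\ell$ uses the exact weights. The other two are the importance-weighted and Sinkhorn estimators of [1]. Constants may depend on $r$ and $\varepsilon$.*

**Remark.** This does not contradict the weight and variance bounds of [1], which assume the log-range hypothesis. It shows that they cannot be extended to exact weights under that paper's structural assumptions alone. In this example, the Sinkhorn estimator has polynomially smaller variance than the estimator it approximates. Both corollaries are proved in Appendix D.

## 5 Conclusion

For a fixed positivity constant, the affine dimension of the policy class determines the worst-case size of exact permutation weights. One adaptive parameter already changes the rate from $1/n$ to $n^{-1/2}$. Our lower bounds use learners designed for prescribed evaluation rounds, so they do not describe typical training algorithms. Our upper bound concerns the weights, and does not bound the estimation error for general losses. We have not determined the sharp dependence on $\varepsilon$.

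## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** Let $p(\cdot\mid S)$ be the conditional law of $Z_n$ given $S$. The context and outcome factors of the joint law are symmetric, so Bayes' formula gives $p_i=p(Z_i\mid S)$. Hence $\mathbb E[p_n\mid S]=\sum_ip_i^2$, and an optimal rule selects a largest weight. Finally,
$$
\mathbb P(T=Z_n,\ p_n<x)=\mathbb E\bigl[p(T\mid S);\ T\ne\bot,\ p(T\mid S)<x\bigr]\le x\,\mathbb P(T\ne\bot).\qquad\square
$$

**Proof of Lemma 2.** Set $e^\beta=\sqrt{(1+\eta)/(1-\eta)}$ and $\kappa=\sqrt{1-\eta^2}<1$. Let $D$ and $D'$ be one coordinate's distances from its target before and after a visit. If $D>0$, the distance drops by one with probability at least $(1+\eta)/2$. It never rises by more than one. Therefore
$$
\mathbb E[e^{\beta D'}\mid D]\le\kappa e^{\beta D}+e^\beta.
$$
After $M$ visits, the exponential moment is at most $C'+\kappa^Me^{\beta Q}$, where $C'=e^\beta/(1-\kappa)$.

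Given the contexts, the coordinates evolve independently. If $M_j$ counts the visits to coordinate $j$ in $k$ rounds, then
$$
\mathbb Ee^{\beta\|Y-y^*\|}\le\sum_{F\subseteq\{1,\dots,d\}}(C')^{d-|F|}\,e^{\beta Q|F|}\;\mathbb E\kappa^{\sum_{j\in F}M_j}.
$$
The last exponent is binomial, so that expectation is at most $\exp(-(1-\kappa)k|F|/(2d))$. Taking $C_0=\max\{C'+1,\,2\beta/(1-\kappa)\}$ proves (4).

For (5), the number of points with $\|y\|\le\rho d$ is at most
$$
e^d\Bigl(\sum_{m\in\mathbb Z}e^{-|m|/\rho}\Bigr)^d\le\bigl(e(1+2\rho)\bigr)^d\le(9\rho)^d.\qquad\square
$$

**Proof of Lemma 3.** Fix $D\in\mathcal F$. Since $N(N-1)\cdots(N-m+1)\ge(N!)^{m/N}\ge(N/e)^m$, every index set $F$ satisfies
$$
\mathbb P(y_i\in D_i\text{ for all }i\in F)\le\prod_{i\in F}\frac{e|D_i|}N.
$$
Put $\Xi(D)=\lambda\,\#\{i:y_i\in D_i\}-e^{\lambda+1}\sum_i|D_i|/N$. Expanding $\prod_i\bigl(1+(e^\lambda-1)\mathbf 1\{y_i\in D_i\}\bigr)$ shows that $\mathbb Ee^{\Xi(D)}\le1$. Jensen's inequality then gives $\mathbb E\max_{D\in\mathcal F}\Xi(D)\le\log|\mathcal F|$. $\square$

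## Appendix B: Proof of Theorem 4

We may assume that $n$ is large in terms of $\varepsilon$. Fix a rule $T$ and a policy $b\in\mathcal P$. Since $\pi_n/b\le1/\varepsilon$, replacing the candidate by $b$ loses at most a factor $1/\varepsilon$. By Lemma 1, it suffices to bound
$$
u=\mathbb P(T(S)=Z_n)\qquad\text{when }\pi_n=b.
$$

Let $\mu$ be the law of one observation under $b$. It is nonatomic because of the tags. Under $\pi\in\mathcal P$, an observation has $\mu$-density $\pi/b\in[\varepsilon,1/\varepsilon]$. These densities span a space $V$ that contains the constants and has dimension at most $d:=r+1$. We give $V$ the supremum norm.

Put $\gamma=\varepsilon/2$ and $C_1=4/\gamma$. Let $N$ be the largest power of two with $C_1N\le n$. The argument uses powers of two $k_0\le k_1\le N$, chosen in Steps 5 and 6. It has two versions: Case I for small $r$, where $k_0=k_1$, and Case II for large $r$.

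### Soft local times

We use the following construction [12, Section 4]. Let $\Pi$ be a Poisson process of points $(z,h)$, $h>0$, with intensity $\mu(dz)\,dh$. Write
$$
\Pi(\Lambda)=\{z:(z,h)\in\Pi,\ h\le\Lambda(z)\}.
$$
Start with $\Lambda=0$. At each step, choose a positive probability density $g$, using only past selections and randomness independent of $\Pi$. Replace $\Lambda$ by $\Lambda+\xi g$, where $\xi$ is the smallest value that adds a point to $\Pi(\Lambda)$, and select that point.

Conditionally on the past, the selected point has law $g\,d\mu$, and $\xi$ is an independent $\mathrm{Exp}(1)$ variable. The unselected points, shifted to $(z,h-\Lambda(z))$, form a copy of $\Pi$ independent of all selections and increments so far. The function $\Lambda$ is called the soft local time.

### Step 1: Exploration rounds

Draw $U$ uniformly from $[0,1]$. For $t<n$, set
$$
\gamma_t=\begin{cases}
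\gamma,& n-t\text{ even},\\
\gamma U,& n-t\text{ odd and }n-t\le2k_0-3,\\
0,&\text{otherwise}.
\end{cases}
$$
Given $U$, round $t$ *explores* with probability $\gamma_t$, using an independent coin. Round $n$ always explores. An exploring round draws from $\mu$. Any other round draws from the residual density
$$
\frac{\pi_t/b-\gamma_t}{1-\gamma_t},
$$
which belongs to $V$ and takes values in $[\gamma,1/\gamma]$. Averaging over the coins recovers the original process.

Let $J$ count the exploring rounds with $n-t$ odd. Given $U$, it is $\mathrm{Bin}(k_0-1,\gamma U)$. The beta integral gives
$$
\max_m\mathbb P(J=m)\le\frac1{\gamma k_0}. \tag{6}
$$

Let $n=\tau_0>\tau_1>\cdots$ list the exploring rounds with $n-t$ even. Extend these coins to $t\le0$, so that every $\tau_j$ is defined. Let $G$ be the event that $n-\tau_{k-1}<C_1k$ for every power of two $k\in[k_0,N]$.

The variable $n-\tau_{k-1}$ has mean at most $2k/\gamma$ and variance at most $4k/\gamma^2$. Chebyshev's inequality and a union bound give $\mathbb P(G^c)\le2/k_0$. On $G$, we have $\tau_{N-1}\ge1$.

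### Step 2: A tree of coupled runs

Draw $y_0,\dots,y_{N-1}$ independently from $\mu$. A *block* is a dyadic interval of $\{0,\dots,N-1\}$. Let $v_k(i)$ be the block of size $k$ containing $i$. For each $i$, define run $i$ as follows.

- Round $\tau_0=n$ receives $y_i$.
- For $k=1,2,4,\dots,N/2$, rounds $\tau_k,\dots,\tau_{2k-1}$ receive the points indexed by $v_{2k}(i)\setminus v_k(i)$, in index order. Assignments to rounds $t\le0$ are ignored.
- The remaining exploring rounds receive further independent draws from $\mu$, shared by all runs.
- Non-exploring rounds use soft local times, with one process $\Pi$ shared by all runs, except as follows.

In Case II, the non-exploring rounds after $\tau_{k_1-1}$ are *table rounds*. For each one, all runs share a fresh context, one potential outcome per action, and a uniform seed. A run uses the seed to draw its action from the policy $(\pi_t-\gamma_tb)/(1-\gamma_t)$. Given this shared table, the observation is determined by the action, which has at most $1/\varepsilon$ values.

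Each run has the original law, because a fixed permutation of i.i.d. points is i.i.d. Its bag $S_i$ therefore satisfies
$$
\mathbb P(T(S_i)=y_i)=u. \tag{7}
$$
Moreover, all runs in a block of size $k$ coincide before round $\tau_{k-1}$.

### Step 3: An approximate description of all runs

For each power of two $k$, fix a maximal $k$-separated subset of $V$. Consider a block $v$ of size $k\ge k_1$. Its runs have a common soft local time just before round $\tau_{k-1}$. Let $\Gamma_v$ be a nearest point of the $k$-separated set to that function. The distance is at most $k$.

Let $\Lambda_i$ be the final soft local time of run $i$. Call the run *good* if $G$ holds and:

1. $\|\Lambda_i\|_\infty\le C_2N$, and $\|\Lambda_i-\Gamma_{v_k(i)}\|_\infty\le C_2k$ for every power of two $k\in[k_1,N]$;
2. at most $C_3k_1$ points of $\Pi$ satisfy $|h-\Lambda_i(z)|\le2C_2k_1$.

For suitable $C_2$ and $C_3$, we claim that
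$$
\mathbb P(\text{run }i\text{ is not good})\le C/k_0. \tag{8}
$$

To see this, condition on $U$ and the coins, and assume $G$. The variables $\xi$ in run $i$ are i.i.d. $\mathrm{Exp}(1)$. Fewer than $C_1k$ of them occur after $\tau_{k-1}$, so their sum exceeds $2C_1k$ with probability at most $1/(C_1k)$. The sum of all of them exceeds $2n$ with probability at most $1/n$. Residual densities are at most $1/\gamma$, and $n<2C_1N$. Condition 1 therefore holds with $C_2=1+4C_1/\gamma$, except with probability $C/k_1$.

For condition 2, put $w=2C_2k_1$ and $M=\lceil2w/\gamma\rceil$. The number of unselected points within distance $w$ of $\Lambda_i$ is Poisson with mean $w$. It exceeds $2w$ with probability at most $1/w$. A selected point lies below $\Lambda_i$ by at least $\gamma$ times the sum of the later variables $\xi$. If there are more than $M$ selections, the last $M$ variables sum to more than $w/\gamma$, except with probability $4/M$. In that case at most $M$ selected points lie within distance $w$. This proves (8).

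Call the root block *regular* if $\|\Gamma_v\|_\infty\le2C_2N$. Call any other block of size $k\ge k_1$ regular if its parent $v'$ is regular and $\|\Gamma_v-\Gamma_{v'}\|_\infty\le3C_2k$. Every block of size at least $k_1$ that contains a good run is regular.

The *code* records $\Gamma_v$ for each regular block, and a blank for each other block of size at least $k_1$. By comparing volumes, a ball of radius $3C_2k$ contains at most $(1+6C_2)^d$ points of a $k$-separated set. There are fewer than $2N/k_1$ such blocks. Counting from the root down gives
$$
\log\#\{\text{possible codes}\}\le CdN/k_1. \tag{9}
$$

### Step 4: From codes to lists

For $\Gamma\in V$, define
$$
\mathcal H(\Gamma)=\{\Pi(\Lambda):\Lambda\in V,\ \|\Lambda-\Gamma\|_\infty\le C_2k_1\}
$$
if at most $C_3k_1$ points of $\Pi$ satisfy $|h-\Gamma(z)|\le C_2k_1$. Otherwise set $\mathcal H(\Gamma)=\varnothing$. For every good run, $\Pi(\Lambda_i)\in\mathcal H(\Gamma_{v_{k_1}(i)})$.

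Members of $\mathcal H(\Gamma)$ differ only on these $m\le C_3k_1$ points. Each point defines a hyperplane $\{\Lambda:\Lambda(z)=h\}$ in $V$. Adding a small positive constant to $\Lambda$ moves it off all these hyperplanes without changing which of the $m$ points it includes. In dimension at most $d$, a family of $m$ hyperplanes has at most $\sum_{j\le d}\binom mj\le(e(1+m/d))^d$ regions. Hence
$$
|\mathcal H(\Gamma)|\le\bigl(C(1+k_1/d)\bigr)^d. \tag{10}
$$

Let $\mathcal G$ be the $\sigma$-field generated by $U$, the coins, $\Pi$, the tables, the further exploration draws and the *unordered* set $\mathcal Y=\{y_0,\dots,y_{N-1}\}$. Given $\mathcal G$, the ordering of $\mathcal Y$ is uniform.

In each case below, we construct lists $D_i\subseteq\mathcal Y$ that are determined by $\mathcal G$ and the code, and are empty outside $G$. They satisfy $y_i\in D_i$ whenever run $i$ is good and $T(S_i)=y_i$. Suppose that there are always at most $e^{N\ell}$ possible codes given $\mathcal G$. Applying Lemma 3 conditionally on $\mathcal G$, and using (7) and (8), gives
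$$
\lambda\Bigl(u-\frac C{k_0}\Bigr)\le\ell+\frac{e^{\lambda+1}}N\max_i\mathbb E|D_i|. \tag{11}
$$

### Step 5: Case I

Let $k_0=k_1=k$ and $v=v_k(i)$. On $G$, all runs have the same set $O$ of exploration observations, and $O$ is $\mathcal G$-measurable. If $G$ holds and $v$ is regular, set
$$
D_i=\mathcal Y\cap\{T(O\cup W):W\in\mathcal H(\Gamma_v),\ |O|+|W|=n\}.
$$
Otherwise set $D_i=\varnothing$. These lists have the required property.

Write $|O|=m_0+J$, where $m_0$ depends only on the coins with $n-t$ even. Every round affected by $U$ comes after $\tau_{k-1}$, because $\tau_{k-1}\le n-2k+2$. Thus $J$ is independent of $(m_0,\Pi,\Gamma_v)$. By (6) and (10),
$$
\mathbb E|D_i|\le\frac{(C(1+k/d))^d}{\gamma k}.
$$
Take $\lambda=d$ in (11) and use (9). For some $C_4\ge1$ depending only on $\varepsilon$,
$$
u\le\frac Ck+\frac{(C_4(1+k/d))^d}{kn}.
$$

Suppose that $n^{1/d}\ge4C_4$, which forces $d\le\log n$. Let $k$ be the largest power of two not exceeding $dn^{1/d}/(2C_4)$. Then $d\le k\le\sqrt n\log n\le N$ and $C_4(1+k/d)\le n^{1/d}$. Consequently $u\le C/k\le C\varphi(n,r)$.

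### Step 6: Case II

Now suppose that $n^{1/d}<4C_4$. If $r\le\log n$, then $\varphi(n,r)\ge c/\log n$, so it suffices to prove the bound after increasing $r$ to $\lceil\log n\rceil$. If $r>\sqrt n$, then $\varphi(n,r)\ge c$ and the bound is trivial. We may thus assume $\log n\le r\le\sqrt n$.

Let $k_1$ be the power of two in $[d,2d)$. Let $k_0$ be the largest power of two with $\varepsilon^{-C_1k_0}\le n^{1/3}$. Then $c\log n\le k_0\le k_1\le N$. On $G$, extend the code in two ways.

- For each regular block $v$ of size $k_1$, record which member of $\mathcal H(\Gamma_v)$, if any, equals $\Pi(\Lambda_i)$. This set is the same for all $i\in v$, since no run uses $\Pi$ after $\tau_{k_1-1}$.
- For each block of size $k$ with $k_0\le k<k_1$, record the common actions of its runs in the table rounds between $\tau_{2k-1}$ and $\tau_{k-1}$. There are fewer than $2C_1k$ such rounds.

By (9) and (10), the original code and the first extension contribute at most $C$ to $\ell$. Each value of $k$ in the second extension also contributes at most $C$. Hence we may take $\ell=C(1+\log(k_1/k_0))$.

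For a good run, the code and $\mathcal G$ determine the entire bag except for the actions in table rounds after $\tau_{k_0-1}$. There are at most $\varepsilon^{-C_1k_0}\le n^{1/3}$ ways to complete it. Let $D_i$ consist of the outputs of $T$ on these completions that lie in $\mathcal Y$. Set $D_i=\varnothing$ if a required entry of the code is blank.

Taking $\lambda=\frac13\log n$ in (11) gives
$$
u\le\frac{C(1+\log(k_1/k_0))}{\log n}\le C\varphi(n,r).\qquad\square
$$

## Appendix C: Proof of Theorem 5

For bounded $n$, the uniform learner has $p_n=1/n$ and suffices. Assume therefore that $n$ is large. By (2), it is enough to find a learner and a rule with
$$
\mathbb P(T=Z_n)\ge cq,\qquad\mathbb P(T\ne\bot)\le Cq,\qquad q\ge c\varphi(n,r). \tag{12}
$$
All features introduced below are mutually independent functions of the context.

### C.1 Dimension $r\le\log n$

Choose $\rho\ge1$, depending only on $\varepsilon$, with $C_0e^{\beta}e^{-\beta\rho}\le1/10$. Set
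$$
Q=\lceil900\rho\,n^{1/(r+1)}\rceil,\qquad k=\lceil C_0rQ\rceil+1,\qquad q=1/k.
$$
Then $q\ge c\varphi(n,r)$ and $k\le C\sqrt n\log n\le n/2$.

Use a register $Y\in\mathbb Z^r$ with $s\equiv1$. Its index $I\in\{1,\dots,r\}$ satisfies $\mathbb P(I=1)\ge1/2$ and $\mathbb P(I=j)\ge1/(2r)$ for all $j$. Each context is *marked* with probability $q$ and has a uniform label $H(x)\in\mathbb Z_Q^r$.

Let $\omega$ be an independent uniform integer in $[0,4^n)$, known to the learner and the rule. We will fix its value at the end. Define the set of invalid register values
$$
\mathcal E=\bigcup_{j=6}^n\{m\in\mathbb Z:\operatorname{dist}(m-\omega,4^j\mathbb Z)\le2^j\}.
$$
Any fixed integer lies in $\mathcal E$ with probability at most $\sum_{j\ge6}3\cdot2^{-j}<1/10$.

**The learner.** Call the last $k$ rounds the *window*. Let $y^*$ be the sum of the labels of marked contexts before the window. The learner plays uniformly before the window and in round $n$. In the other $k-1$ rounds, it steers $Y$ to $y^*$ modulo $Q$, with one exception.

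Suppose that the first marked context in the window arrives at round $n-w$, where $w-1\ge C_04^6$. Let $j(w)$ be the largest $j$ with $C_04^j\le w-1$. In rounds $n-w+1,\dots,n-1$, the learner instead steers only $Y_1$, to $\omega$ modulo $4^{j(w)}$.

Every policy used has the form (3) with $\theta\in[-\eta,\eta]^r$. For each $\omega$, this is therefore an $(\varepsilon,r)$-process.

**The rule.** Compute
$$
\Delta=\sum_{t\le n:\,X_t\text{ marked}}H(X_t)-Y\pmod Q.
$$
Abstain if $Y_1\in\mathcal E$, if $\|\Delta\|\le rQ/100$, or if no context is marked. Otherwise return a marked observation whose label is closest to $\Delta$, breaking ties by context value.

**Probability of success.** With probability $q(1-q)^{k-1}\ge q/e$, the only marked context in the window is $X_n$. Condition on this event. Then $\Delta=H(X_n)+y^*-Y$, and the run is independent of $\omega$. Each of the following events has probability at most $1/10$.

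1. $\|Y-y^*\|>\rho r$. This uses (4) and the fact that round $n$ changes the norm by at most one.
2. $Y_1\in\mathcal E$. This uses the independence of $\omega$.
3. $\|H(X_n)\|\le rQ/90$. This uses (5).
4. Another marked label lies within $2\rho r$ of $H(X_n)$. By (5), the probability is at most $nq(18\rho/Q)^r\le n(18\rho)^r/Q^{r+1}<1/10$.

If none occurs, then $\|\Delta\|>rQ/90-\rho r\ge rQ/100$, and $H(X_n)$ is the unique closest label. Thus $\mathbb P(T=Z_n)\ge q/5$.

**Probability of not abstaining.** Condition first on there being no marked context in the window. Then $\Delta=y^*-Y$. By (4) and the choices of $\rho$ and $Q$, the rule answers with probability at most
$$
e^\beta C_0^r\,e^{-\beta rQ/100}\le e^{-\beta rQ/200}\le Cq.
$$

Otherwise, the first marked context arrives at some round $n-w$, and each value of $w$ has probability at most $q$. Only a bounded number of values of $w$ fail to trigger the exception. For any other value, (4) with $d=1$ shows that $Y_1\notin\mathcal E$ with conditional probability at most $e^\beta C_0e^{-\beta2^{j(w)}}$. At most $C4^j$ values of $w$ have $j(w)=j$. Hence
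$$
\mathbb P(T\ne\bot)\le Cq+Cq\sum_{j\ge6}4^je^{-\beta2^j}\le Cq.
$$

This proves (12) on average over $\omega$. For a small constant $x$, the right side of (2) therefore has average at least $q/10$. Fix a value of $\omega$ that attains at least this average.

### C.2 Dimension $r>\log n$

Let $\rho$ be a large integer, let $Q=1000\rho$, and let $K$ be the power of two in $[C_0Q,2C_0Q)$. Since $K<2000C_0\rho$, we can choose $\rho$, depending only on $\varepsilon$, so that
$$
C_0e^{-\beta\rho/2}\le e^{-1},\qquad2e^{-\rho^2/(8K)}\le e^{-1}. \tag{13}
$$
If $r<(32K)^2\log n$, then $\varphi(n,r)\le C/\log n$, and Section C.1 with dimension $\lfloor\log n\rfloor$ suffices. Assume now that $r\ge(32K)^2\log n$.

**The learner.** There is one *stage* for each power of two $d$ with $8\le d\le r/(2K)$. Stage $d$ occupies the rounds in $(n-2Kd,\,n-Kd]$. It has its own register $Y^{(d)}$ of size $d$, with a uniform index $I_d$ and a fair sign $s_d$. It also has its own uniform label $H_d(x)\in\mathbb Z_Q^d$. For a set $F$ of observations, let $H_d(F)$ be the sum of their labels.

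Call stage $d$ *early* if $d\ge8\log n$, and *late* otherwise. Using one further feature, give the early stages disjoint sets of contexts $\mathcal C_d$, called *cells*, each of probability $1/(100K\log n)$. Put $\mathcal C_d=\varnothing$ for late stages, and $\mathcal C_{\ge d}=\bigcup_{d'\ge d}\mathcal C_{d'}$.

The number of early stages is between $\frac12\log_2(r/\log n)$ and $\log_2n$. The total probability $q$ of the cells therefore satisfies
$$
c\varphi(n,r)\le q\le\frac1{50K}.
$$

During stage $d$, the learner steers $Y^{(d)}$ to $y_d^*$, the sum of the $H_d$-labels of observations in $\mathcal C_{\ge d}$ that precede the stage. It plays uniformly outside the stages. Its policies have affine dimension at most $\sum_d d\le r$.

**The rule.** Let $F_d$ be the set of observations in $\mathcal C_{\ge d}$ that arrive after round $n-2Kd$. From the bag, we can compute
$$
\Delta_d:=\sum_{t\le n:\,X_t\in\mathcal C_{\ge d}}H_d(X_t)-Y^{(d)}=H_d(F_d)+y_d^*-Y^{(d)}.
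$$
The rule estimates $F_d$ by $\widehat F_d$, in decreasing order of $d$. For the largest $d$, put $\widehat F_{2d}=F_{2d}=\varnothing$.

At stage $d$, abstain if $|\widehat F_{2d}|>d$. Otherwise call a set *admissible* if it is the union of a subset of $\widehat F_{2d}$ and at most $d/\log n$ observations in $\mathcal C_d$. The number of admissible sets is at most
$$
2^d(n+1)^{d/\log n}\le15^d.
$$
Let $\widehat F_d$ be the unique admissible $F$ with $\|H_d(F)-\Delta_d\|\le\rho d$, and abstain if there is no unique such set. At the end, return the element of $\widehat F_8$ if it is a singleton, and abstain otherwise.

**Errors at one stage.** Let $\mathcal B_d$ be the event that at least one of the following holds:

- $\|Y^{(d)}-y_d^*\|>\rho d$ at round $n$;
- $|F_{2d}|\le d$, and some $F\ne F_d$ that is admissible relative to the true $F_{2d}$ has $\|H_d(F)-H_d(F_d)\|\le2\rho d$.

Let $\mathcal M$ record the cell memberships of all $n$ contexts. We claim that
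$$
\mathbb P(\mathcal B_d\mid\mathcal M)\le3e^{-d}. \tag{14}
$$
By (4) and (13), the steering error at the end of the stage exceeds $\rho d/2$ with probability at most $e^{-d}$.

In each of the remaining $Kd$ rounds, $s_d(X_t)$ is a fair sign independent of the past, of $A_t$ and of $I_d(X_t)$. The inner product of the register's displacement with any fixed vector in $\{\pm1\}^d$ is thus a sum of $Kd$ independent fair signs. By Hoeffding's inequality and a union bound, the displacement has norm above $\rho d/2$ with probability at most $2^de^{-\rho^2d/(8K)}\le e^{-d}$.

Finally, $\mathcal M$ fixes the time indices of $F_d$ and of every set that is admissible relative to $F_{2d}$. For $F\ne F_d$, the difference $H_d(F)-H_d(F_d)$ is uniform. By (5), the second alternative has probability at most $15^d(18\rho/Q)^d\le e^{-d}$. This proves (14).

**Probability of success.** Condition on $X_n$ belonging to a cell, an event of probability $q$. Note that $F_d\setminus\mathcal C_d\subseteq F_{2d}$. By induction over the stages, the rule returns $Z_n$ provided that:

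1. no $\mathcal B_d$ occurs;
2. $|F_{2d}|\le d$ at every stage;
3. $|F_d\cap\mathcal C_d|\le d/\log n$ at every early stage;
4. no other observation in the last $16K$ rounds belongs to a cell.

Condition 1 fails with probability less than $0.01$, by (14). Condition 4 fails with probability at most $16Kq\le0.32$.

In conditions 2 and 3, write $x$ for the threshold. The count is at most one plus a binomial variable of mean at most $0.08x$. It therefore exceeds $x$ with probability at most
$$
\exp\bigl(1-x+0.08(e-1)x\bigr)\le e^{1-x/2}.
$$
The thresholds are at least $8$ and double with $d$, so each of these two conditions fails with probability less than $0.06$. Altogether, $\mathbb P(T=Z_n)\ge q/2$.

**Probability of not abstaining.** Suppose that the rule answers. If every $\widehat F_d$ is correct, then $F_8\ne\varnothing$, which has probability at most $16Kq$.

Otherwise, let $d$ be the largest stage with $\widehat F_d\ne F_d$. The triangle inequality shows that $\mathcal B_d$ occurs. If the stage is late, then $\widehat F_d$ and $F_d$ are distinct subsets of $F_{2d}$, so $F_{2d}\ne\varnothing$. That event is determined by $\mathcal M$ and has probability at most $4Kdq$. By (14),
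$$
\mathbb P(T\ne\bot)\le16Kq+\sum_{d\text{ late}}12Kdq\,e^{-d}+\sum_{d\text{ early}}3e^{-d}\le Cq+6n^{-8}\le Cq.
$$
This proves (12) and completes the proof. $\square$

## Appendix D: Proofs of the Corollaries

**Proof of Corollary 6.** Combine Theorems 4 and 5 with Lemma 1 and the inequality $\mathbb Ep_n\ge c\,\mathbb P(p_n\ge c)$. For $r\le\log n$, we have $\varphi(n,r)\le2/\log n$. For larger $r$, we have $\varphi(n,r)=\log r/\log n+o(1)$. This gives the last assertion. $\square$

**Proof of Corollary 7.** The analysis in Section C.1 holds whatever actions were taken before the window. Run that construction for every sufficiently large $n=2^j$, with the same index feature $I$ and with fresh marks and labels. Fix the offsets $\omega$ one after another. The windows are disjoint because $k\le n/2$, and the learner plays uniformly elsewhere.

The policies have the required affine form, with $b$ uniform and $f(x,a)=a\,e_{I(x)}\in\mathbb R^r$, where $e_j$ is the $j$th basis vector. Take $a_t=\eta\sqrt r$ inside the windows and $a_t=0$ outside. Only $O(t^{1/(r+1)})$ of the first $t$ rounds lie in windows, so the policies stabilize. Positivity holds by construction. The score of the uniform candidate is $L-\frac12$, which has variance $\frac14$ and is thus nondegenerate.

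Let $m=\mathbb Ep_n$. Section C.1 and Theorem 4 give $m\asymp n^{-1/(r+1)}$. The weights are independent of the losses. By the law of total variance and Lemma 1,
$$
\operatorname{Var}(\widehat\ell\,)=\tfrac14\,\mathbb E\sum_{i<n}p_i^2+\tfrac14\operatorname{Var}(p_n)=\tfrac14(m-m^2)\asymp n^{-1/(r+1)}.
$$

The importance-weighted estimator is
$$
\widehat\ell_{\rm IPS}=\frac1n\Bigl(1+\sum_{t<n}\frac{L_t}{2\pi_t(A_t\mid X_t;Z_{1:t-1})}\Bigr).
$$
Its summands are bounded and have conditional mean $\frac12$, so its variance is $O(1/n)$. Under the assumptions just verified, [1, Appendix F] shows that the Sinkhorn estimator has mean squared error $O(1/n)$. $\square$
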